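# Classification with a shared, unknown, well-conditioned copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classification of two equally likely distributions on $\mathbb R^d$ that have the same copula and different continuous marginals. Earlier work takes the copula to be Gaussian. Here it is unknown and nonparametric: it is the copula of any density $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$, for a fixed $\kappa>1$. Whatever the marginals and the dimension, some rule with interactions of order $m$ has excess risk $O(m^{-1/2})$. Suppose further that the regression function depends on $s$ coordinates, that the one-coordinate regression functions have uniformly bounded variation, and that $\log d\le\sqrt n$. Then a rank-based rule reaches any fixed accuracy with a sample size polynomial in $s$. For large $s$ and $s\le n\le\exp(s^{1/4})$, the minimax excess risk is of order $\sqrt{\log s/\log n}$. If instead the classes may have different copulas from the same family, $\exp(cs^{1/3})$ observations are necessary. Our optimal rule solves a nonconvex problem. A convex version nearly matches it when the log density ratio $L$ has $\mathbb Ee^{|L|/2}$ bounded.

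## 1. Introduction

### 1.1. Background

Let $(X,Y)\in\mathbb R^d\times\{0,1\}$ with $\mathbb P(Y=1)=1/2$, and let $P_y$ be the law of $X$ given $Y=y$. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $L=\log(dP_1/dP_0)$. Then $\eta=\operatorname{expit}L$, where $\operatorname{expit}t=1/(1+e^{-t})$. The Bayes rule is $\delta^*=\mathbb 1\{L\ge0\}$, and the excess risk of a rule $\delta$ is
$$\mathcal E(\delta)=\mathbb P(\delta(X)\ne Y)-\mathbb P(\delta^*(X)\ne Y).$$
We observe $n$ independent copies $(X^j,Y^j)$ of $(X,Y)$.

Linear discriminant analysis assumes that the classes are Gaussian and have the same dependence structure. Lin and Jeon [16] weakened the Gaussian assumption by allowing unknown monotone transformations of the coordinates, common to both classes. High-dimensional versions appear in [13, 17], and a quadratic version in [11].

Zhao and Wegkamp [20] gave each class its own transformations, so that only a Gaussian copula is shared. They split $L$ into a *naive Bayes part*, which is additive, and a *copula part*, which consists of pairwise interactions. They estimated both parts under sparsity and smoothness conditions and bounded the excess risk.

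### 1.2. Limitation of the existing methods

All these results use the formula for the Gaussian copula. For a nonparametric copula, $L$ contains interactions of every order. The natural remedy is to estimate the copula, but the resulting bounds deteriorate quickly with the dimension. For example, [1] gives the rate $n^{-r/(2r+d)}$ for copula densities of smoothness $r$. This can be avoided when the copula is built from low-dimensional pieces, as in simplified vines [19].

The model of [20] makes two assumptions: the copula is Gaussian, and it is shared. We ask which of them makes high-dimensional classification possible.

### 1.3. Proposed research

Let $\mathcal V_\kappa$ be the set of probability measures $e^{-V(z)}dz$, in any dimension, with $V\in C^2$ and $I\preceq\nabla^2V\preceq\kappa I$. Let $\mathcal C_\kappa$ be the set of their copulas, which we call *well-conditioned*.

The family $\mathcal C_\kappa$ contains every Gaussian copula whose correlation matrix has condition number at most $\kappa$. It imposes no parametric form and no conditional independence. For example, one may take $V(z)=\frac12z^T\Omega z+\sum_j\log\cosh(v_j^Tz)+\text{const}$ whenever $I\preceq\Omega$ and $\Omega+\sum_jv_jv_j^T\preceq\kappa I$.

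**Assumption 1.1.** $P_0$ and $P_1$ have continuous marginal distribution functions and the same copula, which belongs to $\mathcal C_\kappa$.

A function has *order* at most $m$ if it is a sum of functions that each depend on at most $m$ coordinates. Thus $L$ has order one under independence, and order two under a shared Gaussian copula [20, Theorem 1.1]. Our first result is the counterpart for all of $\mathcal C_\kappa$.

**Theorem 1.2.** Suppose that Assumption 1.1 holds, and let $m\ge3$ be an integer.

(a) Some function $g$ of order at most $m$ satisfies $\mathcal E(\mathbb 1\{g\ge0\})\le C/\sqrt m$, where $C$ depends only on $\kappa$.

(b) For every $a\ge1$, some function $\tilde g$ of order at most $m$ satisfies
$$\mathbb P\Big(|\operatorname{expit}\tilde g(X)-\eta(X)|>\frac{C(\log m)^C}{\sqrt m}\Big)\le Cm^{-a},$$
where $C$ depends only on $\kappa$ and $a$.

*Proof.* See Section 5. ∎

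The constants do not depend on $d$ or on the marginals. The marginals may be rough or heavy-tailed, and their supports may differ between the classes.

From this theorem we derive a rule whose sample complexity is polynomial in the number of relevant coordinates, under a bounded variation condition on the marginal problems (Theorem 2.5). We show that its rate is optimal over a wide range of sample sizes (Theorem 2.6). We also show that the sample complexity is at least exponential in a power of the dimension when the two copulas may differ (Theorem 2.7). So within $\mathcal C_\kappa$ the Gaussian assumption can be dropped, while the assumption of a shared copula cannot.

The closest work in method is that of Bizeul and Klartag [8], who obtained rates in $\log d/\log n$ for Lipschitz regression under log-concave designs. Bizeul [7] proved the Gaussian rate of polynomial approximation for all strongly log-concave measures, and we use a variant of that inequality. These results do not apply directly here. The law of $X$ is a mixture that need not be log-concave, and $\eta$ need not be continuous.

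Our main step is to find coordinates in which the copula part has a dimension-free Sobolev bound for arbitrary marginals. We then transfer an approximation in those coordinates to both classes at once.

### 1.4. Outline of the paper

Section 2 defines the rule and states the risk bounds. Section 3 studies the copula part, and Section 4 the approximation step. Sections 5 to 8 contain the proofs for Sections 1 to 4, in that order. The results of Sections 3 and 4 do not rely on the theorems stated before them.

### 1.5. Conventions and notations

Positive constants $c,C$ may change between appearances. They depend only on $\kappa$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\odot$ for the coordinatewise product, and $\Phi$ for the standard normal distribution function. We put $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that the total variation distance is at most $\sqrt2H$.

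Given $\mu=e^{-V}dz\in\mathcal V_\kappa$, we write $E_\mu$ for its expectation, $\|\cdot\|_q$ for the $L^q(\mu)$ norm, and $\partial_i^*=-\partial_i+\partial_iV$. The $i$th marginal of $\mu$ has density $e^{-V_i}$ and distribution function $G_i$. We use four standard facts.

- **(F1)** Coordinate marginals and conditionals of $\mu$ belong to $\mathcal V_\kappa$. For marginals, the lower bound is in [10] and the upper bound follows by differentiation.
- **(F2)** If $\nabla^2V\succeq\rho I$, then $\|h-E_\mu h\|_q\le\sqrt{(q-1)/\rho}\,\|\nabla h\|_q$ for $q\ge2$ [2]. If $h$ is 1-Lipschitz, then $E_\mu e^{t(h-E_\mu h)}\le e^{t^2/(2\rho)}$ [5].
- **(F3)** Talagrand's inequality $W_2^2(\nu,\mu)\le2\,\mathrm{KL}(\nu\|\mu)$ holds. The Gaussian isoperimetric inequality holds as well, and gives $G_i'\ge\frac12G_i(1-G_i)$ [5].
- **(F4)** The functions $\sum_i\partial_i^*\partial_i\varphi$, with $\varphi\in C_c^\infty$, are dense among the centered functions in $L^2(\mu)$ [12].

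## 2. Construction and performance summary of the empirical decision rule

### 2.1. Construction of the rule

An *orthant of order $m$* is an intersection of at most $m$ sets $\{x:x_i\le t\}$. Let $\mathcal G_m(R)$ consist of the functions $\int\mathbb 1_O\,\pi(dO)$, where $\pi$ is a signed measure on such orthants with total variation at most $R$. Classes of this kind underlie the highly adaptive lasso [6] and ensembles of trees of bounded depth [15].

Let $\|g\|_{(m)}$ be the infimum of those $R$ for which $g$ agrees almost surely with a member of $\mathcal G_m(R)$. When the marginals are continuous,
$$\|gg'\|_{(m+m')}\le\|g\|_{(m)}\|g'\|_{(m')},\qquad\|h(x_i)\|_{(1)}\le\sup|h|+\operatorname{TV}(h).\tag{2.1}$$
Here $\operatorname{TV}(h)$ is the total variation of the function $h$.

Let $\operatorname{clip}t=\max(-1,\min(1,t))$. Our rule is $\hat\delta_n=\mathbb 1\{\hat g\ge0\}$, where
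$$\hat g\in\operatorname*{argmax}_{g\in\mathcal G_{\lceil\log n\rceil}(n^{1/8})}\ \sum_{j=1}^n(2Y^j-1)\operatorname{clip}g(X^j).\tag{2.2}$$
We take the thresholds of $\hat g$ at sample values, so the rule uses only ranks. It requires no knowledge of the parameters below.

### 2.2. Collection of assumptions

Let $s\ge2$ and $B\ge1$.

**Assumption 2.1.** $\eta(x)$ depends only on the coordinates in an unknown set $S$ with $|S|\le s$.

This is no restriction when $s=d$.

**Assumption 2.2.** For each $i\in S$, the function $\eta_i(t)=\mathbb P(Y=1\mid X_i=t)$ has a version with total variation at most $B$.

This holds if each marginal likelihood ratio has at most $B$ monotone pieces and is continuous where they meet. It requires no smoothness or tail condition on the marginals themselves. The last assumption is the margin condition of [4], in the form used in [20].

**Assumption 2.3.** $\mathbb P(0<|L(X)|\le t)\le C_0t^\alpha$ for all $t>0$.

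### 2.3. Bounds on the excess risk, and discussion

The population loss corresponding to (2.2) is
$$\mathcal R(g)=\tfrac12\mathbb E\big[|2\eta(X)-1|-(2\eta(X)-1)\operatorname{clip}g(X)\big].$$
A pointwise comparison gives
$$\tfrac12\mathcal E(\mathbb 1\{g\ge0\})\le\mathcal R(g)\le\mathbb E\big[|2\eta-1|\,\mathbb 1\{\operatorname{sgn}(L)g<1\}\big].\tag{2.3}$$

**Proposition 2.4.** Under Assumptions 1.1, 2.1 and 2.2, the functions in Theorem 1.2 can be chosen so that $\mathcal R(g)\le C/\sqrt m$ and $\|g\|_{(m)},\|\tilde g\|_{(m)}\le(smB)^{Cm}$. For $\tilde g$, the constant also depends on $a$.

*Proof.* See Section 5. ∎

**Theorem 2.5.** Suppose that Assumptions 1.1, 2.1 and 2.2 hold, that $n\ge3$, and that $\log d\le\sqrt n$. Put
$$k_n=\max\Big\{3,\ \frac{\log n}{\log(sB\log n)}\Big\}.$$
Then $\mathbb E\,\mathcal E(\hat\delta_n)\le Ck_n^{-1/2}$. If Assumption 2.3 also holds for some $\alpha>0$, then
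$$\mathbb E\,\mathcal E(\hat\delta_n)\le C(\log k_n)^C\,k_n^{-(1+\alpha)/2},$$
with $C$ depending only on $\kappa,\alpha,C_0$.

*Proof.* See Section 6.1. ∎

In particular, $\max\{(sB/\epsilon)^{C/\epsilon^2},\log^2d\}$ observations suffice for expected excess risk $\epsilon\in(0,1)$.

**Theorem 2.6.** Let $\kappa>1$, $0\le\alpha\le1$ and $C_0\ge2$. There are $c,s_0>0$, depending only on $\kappa$, such that for $s_0\le s\le d$ and $s\le n\le\exp(s^{1/4})$,
$$\inf_{\hat\delta}\ \sup\ \mathbb E\,\mathcal E(\hat\delta)\ge c\Big(\frac{\log s}{\log n}\Big)^{(1+\alpha)/2}.$$
The infimum is over all empirical rules, and the supremum is over all laws satisfying Assumptions 1.1 and 2.1–2.3.

*Proof.* See Section 6.3. ∎

For $\alpha=0$ the margin condition is vacuous. Hence, in the range of Theorem 2.6 and with $B\le s$ and $\log d\le\sqrt n$, the minimax excess risk is of exact order
$$\sqrt{\log s/\log n}.$$
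For $0<\alpha\le1$, the two bounds differ by a power of $\log k_n$. These rates are slow in $n$, which Theorem 2.6 shows to be unavoidable over $\mathcal C_\kappa$. They do not compete with the rates available when the copula is known to be Gaussian.

The next result shows what is lost when the copula is not shared.

**Theorem 2.7.** Let $\kappa>1$. There are $c,d_0>0$, depending only on $\kappa$, with the following property. If $d\ge d_0$ and $n\le\exp(cd^{1/3})$, then every empirical rule has expected excess risk at least $c$ for some pair $P_0,P_1$ with standard normal marginals and with copulas in $\mathcal C_\kappa$.

*Proof.* See Section 6.4. ∎

### 2.4. A convex version

We do not claim that (2.2) can be solved efficiently. When the classes overlap enough, it can be replaced by a convex program. Let $\hat g_m$ minimize $\sum_j\log(1+e^{-(2Y^j-1)g(X^j)})$ over $\mathcal G_m(n^{1/8})$. This is an $\ell_1$-constrained logistic regression with at most $(1+dn)^m$ features, so its size is polynomial for fixed $m$.

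**Theorem 2.8.** Suppose that Assumptions 1.1, 2.1 and 2.2 hold and that $\mathbb Ee^{|L(X)|/2}\le M_0$. There is a constant $C$, depending only on $\kappa$ and $M_0$, such that if $m\ge3$, $n\ge(smB)^{Cm}$ and $\log d\le\sqrt n$, then
$$\mathbb E\,\mathcal E(\mathbb 1\{\hat g_m\ge0\})\le C(\log m)^{5/2}/\sqrt m.$$

*Proof.* See Section 6.5. ∎

### 2.5. Case study: location shifts

One motivation for [20] was the case in which $P_1$ is a translate of a non-Gaussian $P_0$. Translation preserves the copula, so Assumption 1.1 holds as soon as $P_0$ has continuous marginals and a copula in $\mathcal C_\kappa$.

For a log-concave marginal, $\eta_i$ is monotone. For a Student marginal, including the Cauchy, $\eta_i$ is continuous with at most three monotone pieces. With any mix of such marginals, Theorem 2.5 applies with $s=d$ and $B=3$, uniformly over all shift vectors.

## 3. Detailed study of the copula part

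### 3.1. Midpoint coordinates

In this section, $P_0$ and $P_1$ are laws on a unit cube that share the copula of $\mu\in\mathcal V_\kappa$. Their marginal distribution functions $F_{i|y}$ are continuous. For each $i$, at least one of $F_{i|0},F_{i|1}$ is strictly increasing on $[0,1]$.

Put $T_{i|y}=G_i^{-1}\circ F_{i|y}$, so that $(T_{i|y}(X_i))_i\sim\mu$ under $P_y$. Let $I_i$ be the open interval on which $T_{i|0}$ and $T_{i|1}$ are both finite. The map
$$z_i=\tfrac12(T_{i|0}+T_{i|1})$$
is an increasing homeomorphism from $I_i$ onto $\mathbb R$. Define $u_i:\mathbb R\to\mathbb R$ by
$$T_{i|0}=z_i-u_i(z_i),\qquad T_{i|1}=z_i+u_i(z_i).$$
Both $T_{i|y}$ are nondecreasing, so $u_i$ is 1-Lipschitz *whatever the marginals are*. Averaging transport maps in this way is the idea behind displacement convexity [18].

Write $u=(u_i(z_i))_i$, $u'=(u_i'(z_i))_i$ and $N=|u|+|u'|$. Let $H_i$ be the Hellinger distance between the $i$th marginals.

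**Lemma 3.1.** In the coordinates $z$, the restriction of $P_y$ to $\prod_iI_i$ has density
$$p_y(z)=e^{-V(z\pm u)}\prod_i(1\pm u_i'),\tag{3.1}$$
with the plus sign for $y=1$. Moreover,
$$\sqrt{p_0p_1}\le e^{-V-N^2/4},\qquad H^2(P_0,P_1)\le\kappa\sum_iH_i^2,\tag{3.2}$$
$$\kappa^{-1}\sum_iH_i^2\le\|N\|_2^2\le6\big(1+\max_i\sup u_i^2\big)\sum_iH_i^2.\tag{3.3}$$

*Proof.* See Section 7.1. ∎

### 3.2. Concentration for rough functions

Let $U(z)=V(z)-\sum_iV_i(z_i)$ and $W=\nabla U$. By (F1), $W$ is $\kappa$-Lipschitz. Since $V_i'(z_i)=E_\mu[\partial_iV\mid z_i]$, fact (F2) applied to the conditional law gives
$$E_\mu[W_i\mid z_i]=0,\qquad E_\mu[|W_i|^q\mid z_i]\le(\kappa\sqrt q)^q\quad(q\ge2).\tag{3.4}$$

The functions $u_i'$ are merely measurable. We therefore need a moment inequality that mixes differences and derivatives.

**Lemma 3.2.** Let $q\ge2$.

(a) Let $h\in L^q(\mu)$, and for each $i$ let $h_i$ be locally Lipschitz in $z_i$. Put $K^2=\sum_i\{(h-h_i)^2+(\partial_ih_i)^2\}$. Then $\|h-E_\mu h\|_q\le Cq\|K\|_q$.

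(b) Let $b=(b_i(z_i))_i$ with $b_i$ measurable and $|b_i|\le\beta$. Then $\big\||b|-E_\mu|b|\big\|_q\le Cq\beta$. If also $E_\mu|b|^2\le\beta^2$, then $\|b\odot W\|_q\le Cq^{3/2}\beta$.

*Proof.* See Section 7.2. ∎

### 3.3. Regularity of the copula part

Suppose now that all the marginals have densities that are positive almost everywhere on $[0,1]$. Let $\ell_i$ be the $i$th marginal log density ratio, and let $A=\sum_i\ell_i$ be the naive Bayes part. Comparing (3.1) with its one-dimensional version gives
$$L=A+f(z),\qquad f(z)=U(z-u)-U(z+u).\tag{3.5}$$
The rough factors $1\pm u_i'$ have cancelled from the copula part $f$.

**Lemma 3.3.** For $q\ge2$,
$$\|\nabla f\|_q\le Cq^{3/2}(1+\|N\|_2),\qquad|E_\mu f|\le\kappa\|N\|_2^2,\qquad\|e^{-N^2/4}\|_2\le Ce^{-c\|N\|_2}.$$

*Proof.* See Section 7.3. ∎

Together with (3.2), this shows that the gradient of $f$ can be large only when the overlap of the classes is exponentially small. The next lemma lets us pass from $\mu$ back to the two classes.

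**Lemma 3.4.** Suppose that the marginal densities of $P_y$ are $1+(2y-1)\theta_i$. Suppose that $|\theta_i|\le1-\gamma$ and $\sum_i\int\theta_i^2\le\Lambda$, where $0<\gamma\le1/2$ and $\Lambda\ge1$. Put $\beta=\sqrt\Lambda\log(2/\gamma)$. Then $\|N\|_2\le C\beta$, and $\|L\|_{L^q(P_y)}\le Cq^3\beta^2$ for $q\ge2$ and $y\in\{0,1\}$.

*Proof.* See Section 7.4. ∎

## 4. Detailed study of the approximation step

Let $\mu\in\mathcal V_\kappa$ be a measure in dimension at most $s$. The case $r=1$ of the error bound below is, up to its constant, the theorem of Bizeul [7]. We also need higher orders and control of the derivatives of the approximant. We therefore give a proof, using Hörmander's $L^2$ method [14].

**Lemma 4.1.** Let $1\le r\le m/2$ be integers, and let $h$ have weak derivatives up to order $r$ in $L^2(\mu)$. There is a polynomial $p$ of degree at most $m$ with
$$\|h-p\|_2^2\le2(4/m)^{r-1}\|\nabla^rh\|_2^2,\qquad\sum_{k=0}^mm^{-k}\|\nabla^kp\|_2^2\le\sum_{k=0}^{r-1}(4/m)^k\|\nabla^kh\|_2^2.$$
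For $r=1$, the first bound improves to $(2/m)\|\nabla h\|_2^2$.

*Proof.* See Section 8.1. ∎

**Proposition 4.2.** Let $f$ be locally Lipschitz with $E_\mu f=0$ and with $|\nabla f|$ having finite moments of all orders. Let $m\ge2$.

(a) Some $p$ satisfies $\|f-p\|_2\le C\|\nabla f\|_2/\sqrt m$.

(b) Let $q$ be an integer with $\max(2,\log m)\le q\le m/6$, and put $t=Cq\|\nabla f\|_q/\sqrt m$. Some $p$ satisfies $\|(|f-p|-t)_+\|_2\le te^{-q/2}$. In particular, $\mu(|f-p|>2t)\le e^{-q}$.

In both cases, $p$ has order at most $m$ and $\|p\|_{(m)}\le(sm)^{Cm}\|\nabla f\|_2$.

*Proof.* See Section 8.2. ∎

## 5. Proofs for Section 1

We prove Theorem 1.2 and Proposition 2.4 together. Put $b=a+1$, taking $a=1$ for part (a). Constants may depend on $a$, and $\Pi$ denotes any quantity bounded by $C(\log m)^C$. We may assume that $m$ is large, since otherwise $g=\tilde g=0$ will do.

**Step 1: standardization.** For Proposition 2.4, first discard the coordinates outside $S$. This leaves $\eta$ unchanged, and it preserves Assumption 1.1 by (F1).

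Replace each $X_i$ by its image under its unconditional distribution function. This map is almost surely invertible and preserves the copula. It pulls orthants back to orthants and does not increase $\operatorname{TV}(\eta_i)$. The marginal densities are now $1\pm\theta_i$ on $[0,1]$, where $\theta_i=2\eta_i-1$. Put $w_i=\int\theta_i^2\le1$.

**Step 2: reduction to a moderate signal.** Let $\Lambda=C_1\log^2m$, with $C_1$ chosen below, and let $\gamma=m^{-2b-1}$. If $\sum_iw_i\le\Lambda$, let $J$ contain all the coordinates. Otherwise choose $J$ with $\Lambda\le\sum_{i\in J}w_i\le\Lambda+1$.

Let $P_y^J$ be the marginal of $P_y$ on $J$. Let $Q_y$ have the same copula as $P_y^J$ and the marginal densities $1\pm(1-\gamma)\theta_i$. Write $Q=(Q_0+Q_1)/2$, and let $\eta_Q$ be the regression function of this pair.

By convexity, $H^2(1\pm\theta_i,1\pm(1-\gamma)\theta_i)\le\gamma H^2(1\pm\theta_i,1)\le\gamma w_i$. Applying (3.2) to the pair $P_y^J,Q_y$ gives
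$$\|P_y^J-Q_y\|_{\rm TV}\le\sqrt{2\kappa\gamma(\Lambda+1)}\le Cm^{-b}.\tag{5.1}$$
We claim that
$$\mathbb E|\eta(X)-\eta_Q(X_J)|\le Cm^{-b}.\tag{5.2}$$
If $J$ contains all the coordinates, this follows from (5.1) and the identity
$$(\eta-\eta_Q)\,d(P_0+P_1)=(1-\eta_Q)\,d(P_1-Q_1)-\eta_Q\,d(P_0-Q_0).$$

Otherwise, apply Section 3 to $Q_0,Q_1$. For this pair $H_i^2\ge w_i/8$, so (3.3) gives $\|N\|_2^2\ge\Lambda/(8\kappa)$. By (3.2) and Lemma 3.3,
$$\int\sqrt{dQ_0\,dQ_1}\le Ce^{-c\sqrt\Lambda}\le Cm^{-b}$$
once $C_1$ is large. Under the pair $Q_0,Q_1$, the mean of $|\eta_Q-Y|$ is at most this integral. By (5.1), $\mathbb E|\eta_Q(X_J)-Y|\le Cm^{-b}$. Conditioning on $X$ proves (5.2).

By (5.1) and (5.2), the value of $\mathcal R$ at any function of $x_J$ changes by at most $Cm^{-b}$ when $P_0,P_1$ are replaced by $Q_0,Q_1$. Also, $\mathbb P(|\eta-\eta_Q|>1/m)\le Cm^{-a}$. It therefore suffices to prove the bound on $\mathcal R(g)$ and part (b) for $Q_0,Q_1$. From here on, $L,A,f,N$ and $\mathcal R$ refer to that pair, and we identify $x_J$ with its midpoint coordinates.

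**Step 3: change of measure.** Lemma 3.4 gives $\|N\|_2\le\Pi$. With moments of order $\lceil b\log m\rceil$, it also gives $Q(|L|>\tau)\le m^{-b}$ for some $\tau\le\Pi$. The density of $Q$ is $\sqrt{p_0p_1}\cosh(L/2)$. By (3.2), every event $E$ therefore satisfies
$$Q(E)\le e^{\tau/2}\mu(E)+m^{-b}.\tag{5.3}$$

**Step 4: approximation with high probability.** Let $q=\lceil\tau+b\log m\rceil$. Then $q\le\Pi$, and Lemma 3.3 gives $\|\nabla f\|_q\le\Pi$.

For $k\in\{m,\lfloor\sqrt m\rfloor\}$, apply Proposition 4.2(b) to $f-E_\mu f$ with order $k$, and put $g_k=A+E_\mu f+p$. By (3.5) and (5.3),
$$Q(|g_k-L|>\Pi/\sqrt k)\le2m^{-b}.\tag{5.4}$$
Taking $\tilde g=g_m$ proves part (b).

**Step 5: removing the logarithms.** In the same way, Proposition 4.2(a) gives a function $g_*$ of order at most $m$ with
$$\|g_*-L\|_2\le C(1+\|N\|_2)/\sqrt m\le1.$$
We combine it with the cruder approximation $g_\circ=g_{\lfloor\sqrt m\rfloor}$, which will determine the sign away from the decision boundary. Put $j=2q+1$ and
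$$g=m\{g_*+(g_\circ/2)^j\}.$$
For large $m$ we have $j\lfloor\sqrt m\rfloor\le m$, so $g$ has order at most $m$.

By (5.3), (5.4) and Chebyshev's inequality, the event
$$\{|g_\circ-L|\le1/2,\ |g_*-L|\le e^q\}$$
has $Q$-probability at least $1-4m^{-b}$. On this event we make two observations.

- If $|L|\ge5$, then $\operatorname{sgn}(L)(g_\circ/2)^j\ge2^j\ge e^q$, and hence $\operatorname{sgn}(L)g\ge1$.
- If $g_\circ$ and $L$ have opposite signs, then $|g_\circ|\le1/2$. So in all cases $\operatorname{sgn}(L)(g_\circ/2)^j\ge-1/m$.

Thus $\operatorname{sgn}(L)g<1$ forces both $|L|<5$ and $|L|\le|g_*-L|+2/m$. Now use (2.3), the bound $|2\eta_Q-1|\le|L|$, (3.2) and Lemma 3.3:
$$\mathcal R(g)\le\frac Cm+C\,E_\mu\big[|g_*-L|e^{-N^2/4}\big]\le\frac Cm+\frac{C(1+\|N\|_2)e^{-c\|N\|_2}}{\sqrt m}\le\frac C{\sqrt m}.$$
By Step 2 and (2.3), this proves part (a).

**Step 6: norms.** Each $\ell_i$ is bounded by $\log(2/\gamma)$ and is a $C/\gamma$-Lipschitz function of $\eta_i$. Under Assumption 2.2, (2.1) gives $\|A\|_{(1)}\le CsB/\gamma$. Also, $|E_\mu f|+\|\nabla f\|_2\le\Pi$.

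The midpoint map is coordinatewise increasing, so it preserves the norms in Proposition 4.2. Hence $\|g_k\|_{(k)}\le(smB)^{Ck}$ and $\|g_*\|_{(m)}\le(smB)^{Cm}$. The bound for $g$ follows from (2.1) and $j\lfloor\sqrt m\rfloor\le m$. ∎

## 6. Proofs for Section 2

### 6.1. Proof of Theorem 2.5

On $n$ points, the orthants of order $m$ cut out at most $(1+dn)^m$ nonempty subsets. Symmetrization, contraction and the maximal inequality for a finite class therefore bound the expected uniform deviation of the empirical mean of any 1-Lipschitz loss over $\mathcal G_m(R)$ by
$$CR\sqrt{m\log(dn)/n}.\tag{6.1}$$
Since $\log d\le\sqrt n$,
$$\mathbb E\,\mathcal R(\hat g)\le\inf\{\mathcal R(g):g\in\mathcal G_{\lceil\log n\rceil}(n^{1/8})\}+Cn^{-1/8}\sqrt{\log n}.$$
Up to a constant, the last term is smaller than any fixed negative power of $k_n$.

We may assume that $k_n$ is large. Take $m=\lfloor ck_n\rfloor$, with $c$ so small that $m\le\log n$ and $m(smB)^{Cm}<n^{1/8}$. Then the functions $g$ and $m\tilde g$ from Proposition 2.4 belong to the class in (2.2). Using $g$ and (2.3) proves the first bound.

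For the second, take $a=1+\alpha$ in Theorem 1.2(b). Outside an event of probability $Cm^{-a}$, the inequality $\operatorname{sgn}(L)m\tilde g<1$ implies $|2\eta-1|\le C(\log m)^C/\sqrt m$. For large $m$, this in turn implies $|L|\le t$, where $t=C(\log m)^C/\sqrt m$. By (2.3) and Assumption 2.3,
$$\mathcal R(m\tilde g)\le C_0t^{1+\alpha}+Cm^{-a},$$
which proves the second bound. ∎

### 6.2. Two tools for the lower bounds

The first tool smooths a random function of high degree by a semigroup, in the spirit of [8]. In Sections 6.2–6.4, norms and inner products of functions refer to the standard Gaussian measure.

**Lemma 6.1.** Let $k,r\ge1$ be integers and $M=(2r)^k$. There are smooth functions $g_\omega$ on $\mathbb R^{kr+2}$, indexed by $\omega\in\mathbb R^M$, with the following properties.

1. $|g_\omega|\le1$, $|\nabla g_\omega|\le C\sqrt k$ and $\|\nabla^2g_\omega\|_{\rm op}\le Ck$.
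2. For standard Gaussian $Z$, the variable $g_\omega(Z)$ is symmetric conditionally on any one coordinate of $Z$.
3. $g_{-\omega}=-g_\omega$ and $\|g_\omega-g_{\omega'}\|_2\le|\omega-\omega'|/\sqrt M$.
4. For standard Gaussian $\omega$, $\mathbb E\|g_\omega\|_2^2\ge c$.

*Proof.* For $x\in\mathbb R^r$, let $v(x)=r^{-1/2}(\cos2\pi\Phi(x_i),\sin2\pi\Phi(x_i))_{i\le r}$. For $x=(x^1,\dots,x^k)\in\mathbb R^{kr}$, let $\varphi(x)=v(x^1)\otimes\dots\otimes v(x^k)$. Then $|\varphi|=1$ and $\mathbb E\,\varphi(Z)\varphi(Z)^T=I/M$.

Put $h_\omega=\sin\langle\omega,\varphi\rangle$ and $t=1/(200k)$. With $\xi$ standard Gaussian, define
$$\bar h_\omega(x)=\mathbb E\,h_\omega(\sqrt{1-t}\,x+\sqrt t\,\xi),\qquad g_\omega(x,x',x'')=\bar h_\omega(x)\sin x'\sin x''.$$
Property 1 follows by differentiating the Gaussian kernel. Property 2 follows from the two odd factors. Property 3 holds because sine is odd and 1-Lipschitz, and the smoothing contracts $L^2$.

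For property 4, let $Z'=\sqrt{1-t}\,Z+\sqrt t\,\xi$. Since $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz, we have $\mathbb E\cos2\pi(\Phi(Z_1)-\Phi(Z_1'))\ge1-2\pi t$. Hence
$$\mathbb E\|h_\omega-\bar h_\omega\|_2^2\le\mathbb E|\varphi(Z)-\varphi(Z')|^2\le2-2(1-2\pi t)^k\le4\pi kt<0.07.$$
On the other hand, $\mathbb E\|h_\omega\|_2^2=(1-e^{-2})/2>0.43$. The triangle inequality completes the proof. ∎

**Lemma 6.2.** Let $\omega$ be standard Gaussian. Suppose that, given $\omega$, the law of the data is at most $e^\Theta$ times a fixed probability measure. Suppose that for each fixed $\psi$, the map $\omega\mapsto\Xi(\omega,\psi)$ is centered and $\lambda$-Lipschitz. Then $\mathbb E\,\Xi(\omega,\hat\psi)\le\lambda\sqrt{2\Theta}$ for every estimator $\hat\psi$.

*Proof.* Jensen's inequality, domination and Gaussian concentration give $\exp(t\,\mathbb E\,\Xi(\omega,\hat\psi))\le e^{\Theta+t^2\lambda^2/2}$ for $t>0$. Optimize over $t$. ∎

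### 6.3. Proof of Theorem 2.6

**The copula.** Take $r=\lfloor s^{1/3}\rfloor$ and $k=\lceil6\log n/\log s\rceil$. Then $M\ge n^2$, and $1+k(kr+2)\le s$ for large $s$. Choose $k$ disjoint blocks of $kr+2$ coordinates, none containing the first coordinate. For independent standard Gaussian vectors $\omega_1,\dots,\omega_k$, put
$$\Gamma_\omega=\frac{c_0}k\sum_{l=1}^kg_{\omega_l},$$
where the $l$th term acts on the $l$th block and $c_0\le1/10$.

By Lemma 6.1, $|\Gamma_\omega|\le c_0$, and the gradient and the Hessian of $\Gamma_\omega$ have Euclidean and operator norm at most $Cc_0$. Under the joint law of $\omega$ and a Gaussian argument, the $g_{\omega_l}$ are independent, symmetric and bounded, with variances at least $c$. Hölder's inequality gives
$$\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}\tag{6.2}$$
for any bounded nonzero variable $\xi$. It follows that $\mathbb E\|\Gamma_\omega\|_1\ge c_1/\sqrt k$, where $c_1\le1$ depends only on $c_0$.

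Fix a smooth $\chi:[0,1]\to[-1,1]$ with $\chi(1-t)=-\chi(t)$ and $\chi=1$ on $[0,2/5]$. Let $\mu_\omega$ have density $1+\chi(\Phi(z_1))\Gamma_\omega(z)$ relative to $N(0,I_d)$. Its marginals are standard normal. The Hessian of its potential lies between $(1-Cc_0)I$ and $(1+Cc_0)I$. For small $c_0=c_0(\kappa)$, a dilation of $\mu_\omega$ lies in $\mathcal V_\kappa$, so its copula lies in $\mathcal C_\kappa$. Both classes receive this copula.

**The marginals.** In both classes, all coordinates but the first are standard normal. In class $y$, the first has density $1+(2y-1)\theta$ on $[0,1]$, where $\theta$ is defined as follows.

Let $I$ be the interval of length $\lambda=c_1k^{-\alpha/2}/10$ centered at $1/2$, and put $\vartheta=c_1/(8\sqrt k)$. The function $\theta$ equals $-1/2$ to the left of $I$ and $1/2$ to the right of $I$. On $I$, it increases linearly from $-\vartheta$ to $\vartheta$. Assumptions 1.1, 2.1 and 2.2 then hold.

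On $I$ we have $F_{1|1}\le2/5$ and $F_{1|0}\ge3/5$. Let $p_0,p_1$ be the class densities relative to the product of Lebesgue measure and $N(0,I_{d-1})$. For $x_1\in I$,
$$p_1=(1+\theta)(1+\Gamma_\omega),\qquad p_0=(1-\theta)(1-\Gamma_\omega),\qquad p_1-p_0=2(\theta+\Gamma_\omega).$$

**The margin.** Both densities are at most 2, so $|L|\ge|\theta+\Gamma_\omega|$ when $x_1\in I$. When $x_1\notin I$, we have $|L|\ge\log3-\log(11/9)>1/2$. For $t\le1/2$, integrating first over $x_1$ gives
$$\mathbb P(|L|\le t)\le2\lambda\min(1,t/\vartheta)\le2\lambda(t/\vartheta)^\alpha\le2t^\alpha.$$
For $t>1/2$ we have $2t^\alpha\ge1$. So Assumption 2.3 holds.

**The risk.** With $\psi=2\delta-1$, every rule satisfies
$$\mathcal E(\delta)=\tfrac14\int\{|p_1-p_0|-\psi(p_1-p_0)\},\tag{6.3}$$
and the integrand is nonnegative. Restrict the integral to $x_1\in I$, and let $\bar\psi$ be the average of $\psi$ over $x_1\in I$. This gives
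$$\mathcal E(\delta)\ge\tfrac\lambda2\big\{\|\Gamma_\omega\|_1-\langle\Gamma_\omega,\bar\psi\rangle-2\vartheta\big\}.$$

For fixed $\bar\psi$, the map $\omega\mapsto\langle\Gamma_\omega,\bar\psi\rangle$ is centered and $(kM)^{-1/2}$-Lipschitz. The law of the data is at most $e^n$ times the law obtained with $\Gamma_\omega=0$. By Lemma 6.2, every empirical rule has
$$\mathbb E\langle\Gamma_\omega,\bar\psi\rangle\le\sqrt{2n/(kM)}\le\sqrt{2/(kn)}\le c_1/(4\sqrt k)$$
for $n\ge s\ge s_0$. Its expected excess risk, averaged over $\omega$, is therefore at least $\lambda c_1/(4\sqrt k)=ck^{-(1+\alpha)/2}$. Finally, $k\le7\log n/\log s$. ∎

### 6.4. Proof of Theorem 2.7

Take $r=1$ and $k=\lfloor d^{1/3}/2\rfloor$, and choose $k^2$ disjoint blocks of $k+2$ coordinates. Let $P_0=N(0,I_d)$. For independent standard Gaussian $\omega_l$, let $P_1$ have density
$$\varrho_\omega=\prod_{l=1}^{k^2}(1+c_0g_{\omega_l}/k)$$
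relative to $P_0$.

By Lemma 6.1, $P_1$ is a probability measure with standard normal marginals. The Hessian of $\log\varrho_\omega$ is block diagonal, with operator norm at most $Cc_0$. So for small $c_0$ the copula of $P_1$ lies in $\mathcal C_\kappa$.

Under the joint law of $\omega$ and a Gaussian argument, $\mathbb E(\varrho_\omega-1)^2\ge cc_0^2$ and $\mathbb E\varrho_\omega^4\le(1+7/k^2)^{k^2}\le e^7$. By (6.2), $\mathbb E\|\varrho_\omega-1\|_1\ge c$.

For $|\psi|\le1$, the map $\omega\mapsto\langle\varrho_\omega-1,\psi\rangle$ is centered. It is also Lipschitz, since the $L^1$ distance is subadditive over products of densities:
$$\|\varrho_\omega-\varrho_{\omega'}\|_1\le\frac{c_0}k\sum_l\|g_{\omega_l}-g_{\omega_l'}\|_1\le2^{-k/2}|\omega-\omega'|.$$
Since $\varrho_\omega\le e^k$, Lemma 6.2 and (6.3) bound the average excess risk below by $\frac14(c-\sqrt{2nk2^{-k}})$. This is bounded away from zero when $d$ is large and $n\le2^{k/2}$. ∎

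### 6.5. Proof of Theorem 2.8

Constants may depend on $M_0$, and we may assume that $m$ is large. Carry out Step 1 of Section 5. Since $L$ is finite almost surely, the marginal densities are positive almost everywhere, and Section 3.3 applies directly to $P_0,P_1$.

By Jensen's inequality, $\int\sqrt{p_0p_1}=\mathbb E[1/\cosh(L/2)]\ge1/M_0$. So (3.2) and Lemma 3.3 give $\|N\|_2\le C$ and $\|\nabla f\|_q\le Cq^{3/2}$. By (3.2), the density of $(P_0+P_1)/2$ relative to $\mu$ is at most $\cosh(L/2)$. Its squared $L^2(\mu)$ norm is thus at most $M_0$, so $\mathbb E|h|\le\sqrt{M_0}\|h\|_2$ for every $h$.

Apply Proposition 4.2(b) to $f-E_\mu f$ with $q=\lceil2\log m\rceil$, so that $t\le C(\log m)^{5/2}/\sqrt m$. Put $g=A+E_\mu f+p$. The logistic loss has first and second derivatives bounded by one, and its conditional risk is minimized at $L$. Hence the excess logistic risk of $g$ is at most
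$$\mathbb E\min\{(g-L)^2,|g-L|\}\le4t^2+2\,\mathbb E(|g-L|-t)_+\le C(\log m)^5/m.$$

Next, $\cosh(L/2)=\frac12\{\eta(1-\eta)\}^{-1/2}$ is convex in $\eta$, so $\mathbb E\cosh(\ell_i/2)\le M_0$. Truncating every $\ell_i$ at $\pm4\log(sm)$ therefore changes $g$ by at most $C/m$ in mean absolute value. Each truncated $\ell_i$ is a $C(sm)^4$-Lipschitz function of $\eta_i$. By (2.1), the modified $g$ has $\|g\|_{(m)}\le(smB)^{Cm}$, which is below $n^{1/8}$ under our condition on $n$.

The deviation (6.1) is at most $C/m$. So the expected excess logistic risk of $\hat g_m$ is at most $C(\log m)^5/m$. That excess risk is the mean Kullback–Leibler divergence between the Bernoulli laws with parameters $\eta$ and $\operatorname{expit}\hat g_m$. The result follows from Pinsker's inequality and the bound $\mathcal E(\mathbb 1\{g\ge0\})\le2\,\mathbb E|\operatorname{expit}g-\eta|$. ∎

## 7. Proofs for Section 3

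### 7.1. Proof of Lemma 3.1

The $P_y$-probability that $z$ lies in $\prod_i(a_i,b_i]$ equals the $\mu$-measure of $\prod_i(a_i\pm u_i(a_i),b_i\pm u_i(b_i)]$. Substitution for monotone Lipschitz maps gives (3.1). Each set $\{x_i\notin I_i\}$ is null for one of the two laws, so $H^2(P_0,P_1)=1-\int\sqrt{p_0p_1}$.

The Hessian bounds give
$$|u|^2\le V(z+u)+V(z-u)-2V(z)\le\kappa|u|^2.$$
Put $\rho_i=e^{-u_i^2/2}\sqrt{1-u_i'^2}\in[0,1]$. Then
$$\prod_i\rho_i^\kappa\le e^V\sqrt{p_0p_1}\le\prod_i\rho_i.$$
The same holds in dimension one, with $V_i$ in place of $V$. Since $1-\prod_i\rho_i^\kappa\le\kappa\sum_i(1-\rho_i)$, we obtain
$$H^2(P_0,P_1)\le\kappa\sum_iE_\mu(1-\rho_i),\qquad E_\mu(1-\rho_i)\le H_i^2\le\kappa E_\mu(1-\rho_i).$$

Let $t_i=u_i^2+u_i'^2$. Then $\rho_i\le e^{-t_i/2}$ and $t_i/(2+t_i)\le1-\rho_i\le t_i$. Also, $N^2/2\le\sum_it_i\le N^2$. Combining these inequalities proves (3.2) and (3.3). ∎

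### 7.2. Proof of Lemma 3.2

Let $\operatorname{Var}_i$ denote the variance given all coordinates but the $i$th. We start from
$$\operatorname{Var}h\le\kappa\sum_iE_\mu\operatorname{Var}_ih.\tag{7.1}$$
This is the variance form of an inequality of Ascolani, Lavenant and Zanella [3]. Here is a short proof. For $\varphi\in C_c^\infty$, put $\xi_i=\partial_i^*\partial_i\varphi$ and $\xi=\sum_i\xi_i$. Integration by parts gives
$$\|\xi_i\|_2^2=E_\mu[(\partial_{ii}\varphi)^2+\partial_{ii}V(\partial_i\varphi)^2],\qquad\|\xi\|_2^2=E_\mu[|\nabla^2\varphi|^2+\nabla\varphi^T\nabla^2V\nabla\varphi].$$
Hence $\sum_i\|\xi_i\|_2^2\le\kappa\|\xi\|_2^2$. Each $\xi_i$ is centered given the other coordinates, so
$$E_\mu[h\xi]\le\Big(\kappa\sum_iE_\mu\operatorname{Var}_ih\Big)^{1/2}\|\xi\|_2.$$
Now (F4) gives (7.1).

**(a)** We pass from variances to moments by applying (7.1) to powers, in the spirit of [9]. Subtract a median of $h$ from $h$ and from every $h_i$. Let $\Psi(t)=t_+^{q/2}$. The conditional Poincaré inequality gives
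$$E_\mu\operatorname{Var}_i\Psi(h)\le2E_\mu\big[(\Psi(h)-\Psi(h_i))^2+(\partial_i\Psi(h_i))^2\big].$$
Since $|h_i|\le|h|+K$, (7.1) yields
$$\operatorname{Var}\Psi(h)\le\tfrac12\kappa q^2E_\mu[(|h|+K)^{q-2}K^2].$$
The function $\Psi(h)$ vanishes with probability at least $1/2$, so $E_\mu\Psi(h)^2\le2\operatorname{Var}\Psi(h)$. Add the same bound for $-h$ and use Hölder's inequality:
$$\|h\|_q^q\le2\kappa q^2(\|h\|_q+\|K\|_q)^{q-2}\|K\|_q^2.$$
If $\|h\|_q\ge q\|K\|_q$, the right side is at most $2e\kappa q^2\|h\|_q^{q-2}\|K\|_q^2$. In either case $\|h\|_q\le Cq\|K\|_q$. Centering at the mean costs at most a factor of two.

**(b)** For a vector $v$, let $v^{(i)}$ be $v$ with its $i$th entry set to zero. We have $0\le|v|-|v^{(i)}|\le v_i^2/|v|$, and so
$$\sum_i(|v|-|v^{(i)}|)^2\le\max_iv_i^2.$$
Taking $h=|b|$ and $h_i=|b^{(i)}|$ gives $K\le\beta$, which proves the first claim.

For the second, take $v=b\odot W$, $h=|v|$ and $h_i=|v^{(i)}|$. Where $h_i>0$,
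$$\partial_ih_i=h_i^{-1}\sum_{j\ne i}\partial_{ij}V\,b_jv_j,$$
and the derivative vanishes almost everywhere on $\{h_i=0\}$. The off-diagonal part of $\nabla^2V$ has operator norm at most $\kappa$. Hence the indices with $h_i\ge h/\sqrt2$ contribute at most $2\kappa^2\beta^2$ to $\sum_i(\partial_ih_i)^2$. There is at most one other index, and it contributes at most $\kappa^2\beta^2$.

Thus $K\le\max_i|v_i|+2\kappa\beta$. By (3.4),
$$E_\mu\max_i|v_i|^q\le(\kappa\sqrt q)^q\sum_iE_\mu|b_i|^q\le(\kappa\beta\sqrt q)^q,\qquad E_\mu h^2\le2\kappa^2\beta^2.$$
Part (a) completes the proof. ∎

### 7.3. Proof of Lemma 3.3

Almost everywhere,
$$\nabla f=(1-u')\odot W(z-u)-(1+u')\odot W(z+u).$$
Since $W$ is $\kappa$-Lipschitz, $|\nabla f|\le2|u'\odot W(z)|+4\kappa|u|$. Bound the first term by Lemma 3.2(b), with $\beta=1+\|N\|_2$. Bound the second by (F2), since $|u|$ is 1-Lipschitz. This proves the gradient bound.

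Taylor's formula gives $|f+2u^TW(z)|\le\kappa|u|^2$, and $E_\mu[u^TW]=0$ by (3.4). This proves the bound on the mean.

By (F2) and Lemma 3.2(b), $\|N-E_\mu N\|_q\le Cq$ for all $q\ge2$. Hence $E_\mu N\ge\|N\|_2-C$ and $\mu(N\le\frac12E_\mu N)\le Ce^{-cE_\mu N}$. Splitting $E_\mu e^{-N^2/2}$ according to this event proves the last bound. ∎

### 7.4. Proof of Lemma 3.4

Put $\Delta_i=T_{i|1}-T_{i|0}=2u_i$. We have $|\ell_i|\le\log(2/\gamma)$. By convexity of $\log\frac{1+t}{1-t}$ on $[0,1-\gamma]$, we also have $|\ell_i|\le2\log(2/\gamma)|\theta_i|$.

The first bound implies that the logits of $F_{i|0}$ and $F_{i|1}$ differ by at most $2\log(2/\gamma)$. By (F3), the logit of $G_i$ has derivative at least $1/2$. Therefore $|\Delta_i|\le4\log(2/\gamma)$. Since $H_i^2\le\int\theta_i^2$, (3.3) gives $\|N\|_2\le C\beta$.

By symmetry it suffices to treat $P_0$. Use the coordinates $v_i=T_{i|0}(x_i)$, whose joint law under $P_0$ is $\mu$. Both $\ell_i$ and $\Delta_i$ are functions of $v_i$.

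The pair $(v_i,v_i+\Delta_i)$ is a monotone coupling. The relative entropy of the law of $v_i+\Delta_i$ with respect to $e^{-V_i}$ equals that of the $i$th marginal of $P_0$ with respect to that of $P_1$. The latter is at most $\int2\theta_i\ell_i$. Talagrand's inequality then gives $E_\mu\Delta_i^2\le C\log(2/\gamma)\int\theta_i^2$. So the vectors $\ell$ and $\Delta$ satisfy both conditions of Lemma 3.2(b), with $C\beta$ in place of $\beta$.

By (3.5), $L=\sum_j\ell_j+U(v)-U(v+\Delta)$. Apply Lemma 3.2(a) with $h=L$ and
$$h_i=\sum_{j\ne i}\ell_j+U(v)-U(v+\Delta^{(i)}).$$
Since $\Delta^{(i)}$ does not depend on $v_i$,
$$|h-h_i|\le|\ell_i|+|\Delta_i|(|W_i(v)|+\kappa|\Delta|),\qquad|\partial_ih_i|\le|W_i(v)-W_i(v+\Delta)|+\kappa|\Delta_i|.$$
Thus $K\le|\ell|+|\Delta\odot W|+\kappa|\Delta|^2+2\kappa|\Delta|$. Lemma 3.2(b) gives $\|K\|_q\le Cq^2\beta^2$, and so $\|L-E_\mu L\|_q\le Cq^3\beta^2$.

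Finally, $E_\mu[\Delta^TW]=0$, so $|E_\mu L|\le\sum_i|E_\mu\ell_i|+\kappa E_\mu|\Delta|^2\le C\beta^2$. ∎

## 8. Proofs for Section 4

### 8.1. Proof of Lemma 4.1

**The operator.** Let $\mathcal S_k$ be the space of symmetric $k$-tensors, and let $\mathcal S=\bigoplus_{k=0}^m\mathcal S_k$. In this section, a superscript $(k)$ denotes the component in $\mathcal S_k$. Put $c_k=\sqrt{(m+1-k)/2}$ for $1\le k\le m+1$.

Define $a_i:\mathcal S_k\to\mathcal S_{k-1}$ by $(a_iT)_J=c_kT_{iJ}$, with $a_i=0$ on $\mathcal S_0$. The $a_i$ commute. Hence so do the operators $D_i=\partial_i-a_i$ on $\mathcal S$-valued functions.

Let $D=(D_i)_i$, with its maximal domain in $L^2(\mu)$. The equation $DZ=0$ says that $\nabla Z^{(k)}=c_{k+1}Z^{(k+1)}$ for $k<m$ and $\nabla Z^{(m)}=0$. So $\ker D$ consists of the vectors
$$\big(\nabla^kp/(c_1\cdots c_k)\big)_{k\le m},\qquad p\text{ a polynomial of degree at most }m.\tag{8.1}$$

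**A coercivity estimate.** For a family $\omega=(\omega_i)_i$ of $\mathcal S$-valued functions, put $D^*\omega=\sum_iD_i^*\omega_i$ and $D_2\omega=(D_i\omega_j-D_j\omega_i)_{i<j}$. Then $D_2D=0$ and $[D_j,D_i^*]=\partial_{ij}V+[a_j,a_i^*]$. For smooth compactly supported $\omega$, integration by parts gives
$$\|D^*\omega\|_2^2+\|D_2\omega\|_2^2=\sum_{i,j}\|D_j\omega_i\|_2^2+E_\mu\Big[\sum_{i,j}\partial_{ij}V\langle\omega_i,\omega_j\rangle+\mathcal Q(\omega)\Big],$$
where
$$\mathcal Q(\omega)=\Big|\sum_ia_i^*\omega_i\Big|^2-\sum_{i,j}\langle a_j\omega_i,a_i\omega_j\rangle.$$

The form $\mathcal Q$ splits over the levels $k$. Level zero contributes $(m/2)|\omega^{(0)}|^2$.

For $k\ge1$, regard $\omega^{(k)}$ as a $(k+1)$-tensor $T$ that is symmetric in its last $k$ indices. Let $T'$ be $T$ with its first two indices exchanged, and let $\bar T$ be its symmetrization. Level $k$ contributes $c_{k+1}^2|\bar T|^2-c_k^2\langle T,T'\rangle$. Since
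$$|\bar T|^2=\frac{|T|^2+k\langle T,T'\rangle}{k+1}\ge\langle T,T'\rangle,$$
this contribution is at least $-\frac12|\bar T|^2\ge-\frac12|T|^2$. Using $\nabla^2V\succeq I$, we obtain
$$\|D^*\omega\|_2^2+\|D_2\omega\|_2^2\ge\frac m2\|\omega^{(0)}\|_2^2+\frac12\sum_{k\ge1}\|\omega^{(k)}\|_2^2.\tag{8.2}$$
Both operators have constant principal coefficients and locally bounded lower-order coefficients. By cutoff and mollification, (8.2) extends to the intersection of their domains.

**Projection.** Define $Z^{(k)}=\nabla^kh/(c_1\cdots c_k)$ for $k<r$, and $Z^{(k)}=0$ otherwise. Then $DZ$ vanishes except at level $r-1$, where it equals $\nabla^rh/(c_1\cdots c_{r-1})$.

Let $Z_0$ be the orthogonal projection of $Z$ onto $\ker D$, and put $R=Z-Z_0$. Then $R$ lies in the closure of the range of $D^*$. Write $R=\lim_lD^*\omega_l$, with each $\omega_l$ orthogonal to $\ker D^*$. Each $\omega_l$ lies in the closure of the range of $D$, so $D_2\omega_l=0$. By (8.2),
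$$\|R\|_2^2=\lim_l\langle DZ,\omega_l\rangle\le\|DZ\|_2\limsup_l\|\omega_l^{(r-1)}\|_2\le\sqrt2\,\|DZ\|_2\|R\|_2.$$
When $r=1$, the factor $\sqrt2$ can be replaced by $\sqrt{2/m}$.

Take $p=Z_0^{(0)}$. We have $c_k^2\ge m/4$ for $k<r$, and $c_k^2\le m$ for all $k$. The error bounds follow from $\|h-p\|_2\le\|R\|_2$. The derivative bound follows from (8.1) and $\|Z_0\|_2\le\|Z\|_2$. ∎

### 8.2. Proof of Proposition 4.2

By (F2), $\|f\|_2\le\|\nabla f\|_2$. We first find a polynomial $p$ with the required accuracy and with
$$\sum_km^{-k}\|\nabla^kp\|_2^2\le2\|f\|_2^2.\tag{8.3}$$
For part (a), this is Lemma 4.1 with $r=1$.

**Smoothing.** For part (b), put $r=3q$ and $\sigma^2=4er/m$. Let $Z\sim\mu$, and let $\xi$ be an independent standard Gaussian vector. Define
$$g(v)=\mathbb E[f(Z)\mid Z+\sigma\xi=v],\qquad h(z)=\mathbb E\,g(z+\sigma\xi).$$
The conditional law of $Z$ given $Z+\sigma\xi$ has a potential with Hessian at least $\sigma^{-2}I$. By Jensen's inequality and (F2),
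$$\|f-h\|_q\le\big(\mathbb E|f(Z)-g(Z+\sigma\xi)|^q\big)^{1/q}\le\sigma\sqrt q\,\|\nabla f\|_q\le t/(4e),$$
provided the constant in $t$ is large. Since $(|x|-t)_+^2\le t^{2-q}|x|^q$, this gives $\|(|f-h|-t)_+\|_2\le te^{-q/2}/4$.

The tensor $\sigma^k\nabla^kh(z)$ is the expectation of $g(z+\sigma\xi)$ times the $k$th Hermite tensor of $\xi$. Bessel's inequality yields $|\nabla^kh(z)|^2\le k!\,\sigma^{-2k}\,\mathbb E\,g(z+\sigma\xi)^2$. Therefore
$$(4/m)^k\|\nabla^kh\|_2^2\le e^{-k}\|f\|_2^2\qquad(k\le r).$$
Lemma 4.1 now gives a polynomial $p$ that satisfies (8.3) and
$$\|h-p\|_2^2\le me^{-3q}\|f\|_2^2\le e^{-q}\|\nabla f\|_2^2/m.$$
Hence $\|(|f-p|-t)_+\|_2\le te^{-q/2}/2$.

**Truncation.** This step applies to both parts. By (F2), $\mathbb E|Z-\mathbb EZ|^2\le s$ for $Z\sim\mu$. By (8.3) and Markov's inequality, there is a point $z^0$ with $|z^0-\mathbb EZ|\le2\sqrt s$ and
$$|\nabla^kp(z^0)|\le3m^{k/2}\|f\|_2\qquad\text{for all }k.$$
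Expand $p$ about $z^0$, and truncate each factor $z_i-z_i^0$ at $\pm20sm$. Call the result $\tilde p$. It has order at most $m$, and (2.1) gives
$$\|\tilde p\|_{(m)}\le3\|f\|_2\sum_{k\le m}\frac{(sm)^{k/2}(60sm)^k}{k!}\le(sm)^{Cm}\|\nabla f\|_2.$$

Let $\zeta=|z-z^0|$. Both $|p|$ and $|\tilde p|$ are at most $3\|f\|_2e^{\sqrt m\zeta}$, and $p=\tilde p$ when $\zeta\le20sm$. Since $E_\mu\zeta\le3\sqrt s$, (F2) gives
$$E_\mu\big[e^{2\sqrt m\zeta}\mathbb 1\{\zeta>20sm\}\big]\le e^{-20sm}E_\mu e^{3\sqrt m\zeta}\le e^{-20sm+9\sqrt{sm}+9m/2}\le e^{-6m}.$$
Thus $\|p-\tilde p\|_2\le6e^{-3m}\|\nabla f\|_2$. This error is absorbed in both bounds, so $\tilde p$ has the required properties. ∎
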